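\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\scB}{\mathcal B}
\newcommand{\scG}{\mathcal G}
\newcommand{\scL}{\mathcal L}
\newcommand{\scP}{\mathcal P}
\newcommand{\veps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A sharp condition for Markov equilibria in mean-field games with measurable coefficients, additive noise and separated rewards}
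\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-population mean-field games with additive noise. The action enters through a bounded drift $b(x,a)$ and a bounded reward $r(x,a)$, both measurable in $x$, and the populations interact through further rewards that do not involve the action. Let $K(x,z)$ be the set of drifts that maximize the Hamiltonian. We prove that a pure Markov equilibrium exists for every choice of the further rewards if and only if $K(x,\nabla\varphi(x))$ is convex almost everywhere for every $\varphi\in C^2$. The associated mean-field FBSDE is always solvable if and only if these sets are almost everywhere singletons. The counterexamples work in every dimension, on every horizon and with any strictly monotone interaction of linear growth. If $b$ and $r$ do not depend on $x$, the first condition is Filippov's convexity condition, which is therefore necessary; in general it is strictly weaker. With finitely many actions, finite memory does not restore existence. In dimension one, with $b$ and $r$ independent of $x$, we give counterexamples that survive small smooth perturbations.
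\end{abstract}

\noindent{\small\textbf{AMS subject classification:} 49N80, 91A16, 60H10, 60H30}

\section{Introduction}

We determine when a multi-population mean-field game (MPMFG) of the following form is certain to have a Nash equilibrium in Markov feedback controls. For $i\in\{1,\dots,N\}$, the representative of population $i$ controls
\begin{equation}\label{state}
dX^i_t=b^i(X^i_t,\alpha^i_t)\,dt+dW^i_t,\qquad X^i_0=x^i_0\in\bbR^d,
\end{equation}
and maximizes
\begin{equation}\label{utility}
J^i(\alpha^i,\mu)=\bbE\left[\int_0^T\big(r^i(X^i_t,\alpha^i_t)+f^i(t,X^i_t,\mu_t)\big)dt+g^i(X^i_T,\mu_T)\right].
\end{equation}
In equilibrium, $\mu_t$ equals $\scL^N(X_t):=(\scL(X^i_t))_{i\le N}$. Once a maximizer $\hat\alpha^i(x,z)$ of $a\mapsto b^i(x,a)\cdot z+r^i(x,a)$ is chosen, the game leads to the mean-field forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{fbsde}
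\begin{aligned}
dX^i_t&=b^i\big(X^i_t,\hat\alpha^i(X^i_t,Z^i_t)\big)dt+dW^i_t,\\
dY^i_t&=-\Big(r^i\big(X^i_t,\hat\alpha^i(X^i_t,Z^i_t)\big)+f^i\big(t,X^i_t,\scL^N(X_t)\big)\Big)dt+Z^i_t\cdot dW^i_t,\\
X^i_0&=x^i_0,\qquad Y^i_T=g^i\big(X^i_T,\scL^N(X_T)\big).
\end{aligned}
\end{equation}
\citet{NX} study strong solutions of such equations, with coefficients that are merely measurable in the state, and use them to obtain feedback equilibria. Their model also allows variable volatility, and lets $b^i$ and $r^i$ depend on time and on the law. It does require the optimal drift to be continuous in $z$. For the games \eqref{state}--\eqref{utility}, we find exactly how much of this requirement can be given up.

Write $K^i(x,z)$ for the set of drifts $b^i(x,a)$ produced by maximizing actions. The results are the following.
\begin{enumerate}[label=\roman*)]
\item A Markov equilibrium exists for all rewards $(f,g)$ if and only if, for every $i$ and $\varphi\in C^2(\bbR^d)$, the set $K^i(x,\nabla\varphi(x))$ is convex for almost every $x$. The FBSDE \eqref{fbsde} is solvable for all rewards if and only if the same holds with ``a singleton'' in place of ``convex'' (Theorems \ref{existence} and \ref{nonexistence}).
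\item If $(b^i,r^i)$ does not depend on $x$, the two criteria become Filippov's convexity condition and the continuity in $z$ of the optimal drift. Neither hypothesis can then be weakened (Corollary \ref{homogeneous}). If $(b^i,r^i)$ depends on $x$, both criteria can hold while Filippov's condition fails at every point (Example \ref{sphere}).
\item If the action set is finite and the first criterion fails, the rewards can be chosen so that no equilibrium uses a finite-valued memory on any time interval (Theorem \ref{memory}).
\item If $d=1$ and $(b,r)$ is independent of $x$ and violates Filippov's condition, there is a game whose lack of a Markov equilibrium survives small smooth perturbations of the rewards (Theorem \ref{robust}). Non-existence also occurs, on all long horizons, in an explicit time-homogeneous game (Example \ref{logistic}).
\end{enumerate}

Earlier existence theorems give sufficient conditions that are imposed at every pair $(x,z)$. \citet[Theorem 3.5]{CL} work in the weak formulation and assume that the set of maximizing actions is convex. \citet{Lacker} constructs relaxed equilibria without convexity, and pure Markov equilibria under Filippov's condition; his Section 6 weakens the continuity assumptions when the noise is non-degenerate. In our setting, the hypotheses of these two papers and of \citet{NX} all imply Filippov's condition (Remark \ref{comparison}). The recent work of \citet{Djete} also passes from relaxed to strict solutions under additional assumptions. On the analytic side, \citet{DMS} and \citet{OS24,OS25} treat non-differentiable Hamiltonians by allowing any drift in the subdifferential, which amounts to allowing mixed actions. For games of optimal stopping, \citet{Bertucci} showed that pure equilibria may fail to exist. We know of no earlier necessary condition for games with controlled drift.

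The main obstacle to such a condition is that, for $d\geq2$, a flow of marginal laws determines the probability flux only up to a divergence-free field. A pure feedback can therefore imitate a mixed one (Remark \ref{rotation}). We remove this freedom by making the players indifferent only on a totally disconnected set of positive measure, which carries no non-zero divergence-free field. Stability under perturbation has a different source: a region of exact indifference persists, as we show by a De Giorgi iteration.

Section 2 fixes the notation and states the tools. Section 3 proves the characterization and the result on memory. Section 4 contains the stable counterexamples. Two routine lemmas are proved in the appendix.

\section{Notations and definitions}

Let $\scP_1(\bbR^d)$ be the set of probability measures with finite first moment, with the Wasserstein distance $W_1$, and put $\langle\psi,m\rangle=\int\psi\,dm$. We write $\Gamma_t$ for the density of Brownian motion at time $t$, and $P_t\psi=\Gamma_t*\psi$. The space $W^{1,2}_p$ consists of the functions with one time derivative and two space derivatives in $L^p$. The constant $C$ may change at each occurrence. We drop the index $i$ when a single population is under discussion.

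A \emph{control system} consists of a compact metric space $A$ and a bounded map $(b,r):\bbR^d\times A\to\bbR^d\times\bbR$ that is Borel in $x$ and continuous in $a$. We let $B$ be a bound for $|b|$ and set
\begin{gather*}
H(x,z)=\max_{a\in A}\{b(x,a)\cdot z+r(x,a)\},\\
\hat A(x,z)=\{a: b(x,a)\cdot z+r(x,a)=H(x,z)\},\qquad K(x,z)=b(x,\hat A(x,z)).
\end{gather*}
The function $H(x,\cdot)$ is convex and $B$-Lipschitz, with subdifferential
\begin{equation}\label{subdiff}
\partial_zH(x,z)=\conv K(x,z).
\end{equation}
In particular, for each $x$, the set $K(x,z)$ is a singleton for almost every $z$. By the measurable maximum theorem, $\hat A$ and $K$ are Borel maps into the non-empty compact sets. That theorem and Filippov's implicit function theorem \citep[Theorems 18.19 and 18.17]{AB} supply the Borel selections used below. A \emph{maximizer} is a Borel selection $\hat\alpha$ of $\hat A$.

Each population has its own control system. \emph{Rewards} are real Borel functions $f^i(t,x,m)$ and $g^i(x,m)$ that are continuous in $m\in\scP_1(\bbR^d)^N$ and satisfy $|f^i|+|g^i|\le C(1+|x|)^q$ for some $C,q\geq0$.

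\begin{definition}
A control is a progressively measurable $A$-valued process $\alpha$, together with an adapted solution $X$ of \eqref{state}, on some filtered probability space carrying a Brownian motion. Controls $(\alpha^i)_{i\le N}$ form an equilibrium if each $\alpha^i$ maximizes $J^i(\cdot,\mu)$ over all controls, where $\mu_t=\scL^N(X_t)$. The equilibrium is Markov if $\alpha^i_t=a^i(t,X^i_t)$ for Borel functions $a^i$.
\end{definition}

A \emph{solution} of \eqref{fbsde} may also live on any filtered probability space, and must satisfy $\bbE\int_0^T|Z^i_t|^2dt<\infty$. It is \emph{strong} if it is adapted to the augmented Brownian filtration.

We use two classical facts about the equation $dX_t=\beta(t,X_t)dt+dW_t$, where $\beta$ is Borel and $|\beta|\le B$. It has a pathwise unique strong solution \citep{Ver}, so every Markov equilibrium is strong. Moreover, its transition density satisfies
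\begin{equation}\label{gauss}
\frac{e^{-C|y-x|^2/(t-s)}}{C(t-s)^{d/2}}\le \rho(s,x;t,y)\le \frac{Ce^{-|y-x|^2/(C(t-s))}}{(t-s)^{d/2}},\qquad 0<t-s\le T,
\end{equation}
with $C=C(B,T,d)$ \citep{Aronson}. We denote by $\mu^\beta_t$ the law of $X_t$ when $X_0=x_0$. It is unchanged if $\beta$ is modified on a Lebesgue null set.

The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{weakstar}
If $|\beta_n|\le B$ and $\beta_n\to\beta$ weakly$^*$ in $L^\infty$, then $W_1(\mu_t^{\beta_n},\mu_t^\beta)\to0$ for every $t$.
\end{lemma}

\begin{lemma}\label{value}
Let $f(t,x)$ and $g(x)$ be Borel, with $|f|+|g|\le C_0(1+|x|)^q$. There is a unique $u$ on $[0,T)\times\bbR^d$, of class $C^1$ in $x$, such that $|u|+\sqrt{T-t}\,|\nabla u|\le C(1+|x|)^q$ for some $C$ and
\begin{equation}\label{mild}
u(t,\cdot)=P_{T-t}g+\int_t^TP_{s-t}\big[H(\cdot,\nabla u(s,\cdot))+f(s,\cdot)\big]ds.
\end{equation}
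The constant $C$ depends on $(f,g)$ only through $(C_0,q)$. Furthermore:
\begin{enumerate}[label=(\roman*)]
\item $u\in W^{1,2}_{p,\mathrm{loc}}((0,T)\times\bbR^d)$ for all $p<\infty$, and $\partial_tu+\half\Delta u+H(x,\nabla u)+f=0$ almost everywhere.
\item If $(f_n,g_n)\to(f,g)$ pointwise, with the same $(C_0,q)$, then $\nabla u_n\to\nabla u$ pointwise.
\item Let $dX_t=\beta_tdt+dW_t$ and $X_0=x_0$, with $\beta$ bounded and progressively measurable. Put $V_t=\nabla u(t,X_t)$. Then $\bbE\int_0^T|V_t|^2dt<\infty$ and
\begin{equation}\label{pathwise}
u(t,X_t)=g(X_T)+\int_t^T\big(H(X_s,V_s)+f(s,X_s)\big)ds-\int_t^TV_s\cdot dX_s.
\end{equation}
Consequently,
\begin{equation}\label{identity}
\bbE\Big[g(X_T)+\int_0^Tf(t,X_t)dt\Big]=u(0,x_0)+\bbE\int_0^T\big(\beta_t\cdot V_t-H(X_t,V_t)\big)dt.
\end{equation}
\end{enumerate}
\end{lemma}

Given a continuous flow $\mu$, the \emph{value function} is the function $u$ associated with $f(t,x,\mu_t)$ and $g(x,\mu_T)$.

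\begin{corollary}\label{optimal}
The maximum of $J(\cdot,\mu)$ is $u(0,x_0)$. A control attains it if and only if $\alpha_t\in\hat A(X_t,\nabla u(t,X_t))$, $dt\otimes\bbP$-almost everywhere.

Every solution of \eqref{fbsde} satisfies $Z^i_t=\nabla u^i(t,X^i_t)$, where $u^i$ is the value function for the flow $\scL^N(X_t)$. It therefore yields a Markov equilibrium.
\end{corollary}

\begin{proof}
By \eqref{identity},
\[
u(0,x_0)-J(\alpha,\mu)=\bbE\int_0^T\big(H(X_t,V_t)-b(X_t,\alpha_t)\cdot V_t-r(X_t,\alpha_t)\big)dt.
\]
The integrand is non-negative, and it vanishes for the feedback $\hat\alpha(x,\nabla u(t,x))$. This proves the first part.

A solution of \eqref{fbsde} satisfies $dY_t=-(H(X_t,Z_t)+f)dt+Z_t\cdot dX_t$. By \eqref{pathwise}, the pair $(Y_t-u(t,X_t),Z_t-V_t)$ solves a backward equation driven by $W$, with terminal value zero and with a driver bounded by $2B|Z_t-V_t|$. It\^o's formula for the square and Gr\"onwall's inequality show that this pair vanishes.
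\end{proof}

Since a Markov control attains the maximum, the set of equilibria would be the same if only strong controls, or only Markov controls, were allowed as deviations.

\section{Solvability of the game and of the mean-field FBSDE}

We consider two conditions on a control system.
\begin{itemize}
\item[(C)] For every $\varphi\in C^2(\bbR^d)$, the set $K(x,\nabla\varphi(x))$ is convex for almost every $x$.
\item[(S)] For every $\varphi\in C^2(\bbR^d)$, the set $K(x,\nabla\varphi(x))$ is a singleton for almost every $x$.
\end{itemize}

\subsection{Existence of an Equilibrium}

We first allow drifts in the convex hull of $K$. This step adapts the fixed point argument for mean-field game inclusions of \citet{OS24,OS25}.

\begin{lemma}\label{kakutani}
For any control systems and rewards, there are bounded Borel drifts $\beta^i$ such that
\begin{equation}\label{inclusion}
\beta^i(t,x)\in\conv K^i(x,\nabla u^i(t,x))\quad\text{for almost every }(t,x),
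\end{equation}
where $u^i$ is the value function of population $i$ for the flow $(\mu^{\beta^1},\dots,\mu^{\beta^N})$.
\end{lemma}

\begin{proof}
Let $\scB$ be the set of $N$-tuples of drifts bounded by $B$, with the weak$^*$ topology. It is convex, compact and metrizable. For $\beta\in\scB$, with value functions $u^i$, let $\Phi(\beta)$ be the set of $\gamma\in\scB$ such that $\gamma^i\in\partial_zH^i(x,\nabla u^i)$ almost everywhere for all $i$. This set is non-empty and convex.

Suppose that $\beta_n\to\beta$, $\gamma_n\to\gamma$ and $\gamma_n\in\Phi(\beta_n)$. By Lemmas \ref{weakstar} and \ref{value}(ii), $\nabla u^i_n\to\nabla u^i$ pointwise, with a uniform bound on each compact subset of $[0,T)\times\bbR^d$. For each rational $z$ we have
\[
H^i(x,z)\geq H^i(x,\nabla u^i_n)+\gamma^i_n\cdot(z-\nabla u^i_n).
\]
After integration against a non-negative test function, this inequality passes to the limit. Hence $\gamma\in\Phi(\beta)$, and $\Phi$ has a closed graph. The Kakutani--Fan--Glicksberg theorem gives a fixed point, and \eqref{subdiff} gives \eqref{inclusion}.
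\end{proof}

The link with $C^2$ functions is the Lusin property of Sobolev functions \citep{CZ,Liu}. It states that if $\psi\in W^{2,p}_{\mathrm{loc}}(\bbR^d)$, $D$ is a ball and $\veps>0$, then some $\varphi\in C^2(\bbR^d)$ satisfies $\varphi=\psi$ and $\nabla\varphi=\nabla\psi$ on $D$ outside a set of measure less than $\veps$.

\begin{theorem}\label{existence}
If every population satisfies {\rm(C)}, the MPMFG has a Markov equilibrium for all rewards. If every population satisfies {\rm(S)}, the FBSDE \eqref{fbsde} has a strong solution for all rewards and all maximizers.
\end{theorem}

\begin{proof}
Take $\beta^i$ and $u^i$ from Lemma \ref{kakutani}. For almost every $t$ we have $u^i(t,\cdot)\in W^{2,p}_{\mathrm{loc}}$. Under (C), the Lusin property and Fubini's theorem show that $K^i(x,\nabla u^i(t,x))$ is convex for almost every $(t,x)$. By \eqref{inclusion}, there is a Borel $a^i(t,x)\in\hat A^i(x,\nabla u^i(t,x))$ with $b^i(x,a^i(t,x))=\beta^i(t,x)$ almost everywhere. This feedback generates the flow $\mu^{\beta^i}$, and it is optimal by Corollary \ref{optimal}.

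Under (S), the same argument shows that $K^i(x,\nabla u^i(t,x))$ is almost everywhere a singleton. We may then take $a^i(t,x)=\hat\alpha^i(x,\nabla u^i(t,x))$. Let $X^i$ be the corresponding strong solution of \eqref{state}. By \eqref{pathwise}, $Y^i_t=u^i(t,X^i_t)$ and $Z^i_t=\nabla u^i(t,X^i_t)$ solve \eqref{fbsde}.
\end{proof}

\subsection{Non-existence of an Equilibrium}

In this subsection $N=1$. We fix $T$, $x_0$ and a \emph{strictly monotone interaction} $F$. By this we mean a Borel function on $\bbR^d\times\scP_1(\bbR^d)$, continuous in $m$, such that $|F(x,m)|\le C(1+|x|)$ and
\begin{equation}\label{monotone}
\langle F(\cdot,m)-F(\cdot,m'),m-m'\rangle<0\qquad\text{for }m\neq m'.
\end{equation}
An example is the crowd aversion $F(\cdot,m)=-\veps\,\Gamma_1*m$, for any $\veps>0$.

Call a set $S\subset\bbR^d$ \emph{irrational} if it is compact and none of its points has a rational coordinate. By inner regularity, every Borel set of positive measure contains an irrational set of positive measure.

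\begin{lemma}\label{rigid}
Let $S$ be irrational. If $j\in L^1((0,T)\times\bbR^d;\bbR^d)$ vanishes for $x\notin S$ and $\operatorname{div}_xj=0$ in the sense of distributions, then $j=0$.
\end{lemma}

\begin{proof}
Fix a coordinate $l$. The projection $S_l$ of $S$ is compact and contains no rational number. Hence there is a smooth $\psi_n:\bbR\to[0,1/n]$ that agrees near $S_l$ with the sawtooth $y-\lfloor ny\rfloor/n$. In particular $\psi_n'=1$ on $S_l$. For $\chi\in C_c^\infty((0,T)\times\bbR^d)$, testing with $\chi(t,x)\psi_n(x_l)$ gives
\[
\iint j_l\,\chi\,dx\,dt=-\iint\psi_n(x_l)\,j\cdot\nabla\chi\,dx\,dt.
\]
The right-hand side tends to zero as $n\to\infty$.
\end{proof}

The next lemma removes all indifference outside $S$ and changes nothing on $S$.

\begin{lemma}\label{generic}
Let $S$ be compact and $\varphi\in C^2(\bbR^d)$. There is $U\in C_b^2(\bbR^d)$ such that $\nabla U=\nabla\varphi$ on $S$ and $K(x,\nabla U(x))$ is a singleton for almost every $x\notin S$.
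\end{lemma}

\begin{proof}
After multiplication by a cutoff equal to one near $S$, we may assume that $\varphi$ has compact support. Cover $\bbR^d\setminus S$ by open balls $D_n$ whose closures miss $S$, and take $\chi_n\in C_c^\infty(\bbR^d\setminus S)$ equal to one on $D_n$. Let $\xi_n$ be independent and uniformly distributed in the unit ball. Set
\[
U(x)=\varphi(x)+\sum_n\veps_n\chi_n(x)\,\xi_n\cdot x,
\]
where the deterministic numbers $\veps_n>0$ are so small that the series always converges in $C_b^2$. Then $\nabla U=\nabla\varphi$ on $S$.

For $x\in D_n$, the vector $\nabla U(x)$ is the sum of $\veps_n\xi_n$ and an independent vector, so it has a density. Hence $K(x,\nabla U(x))$ is almost surely a singleton. By Fubini's theorem, almost every realization of $U$ has the required property.
\end{proof}

We can now force every equilibrium to have a prescribed mean drift on $S$.

\begin{proposition}\label{force}
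Let $\varphi\in C^2(\bbR^d)$, let $S$ be irrational, and let $\theta$ be a Borel selection of $\conv K(x,\nabla\varphi(x))$ on $S$. There are a bounded Borel function $\ell$, a function $U\in C_b^2$ and a continuous flow $\nu$ with the following property. For the rewards
\begin{equation}\label{rewards}
f(t,x,m)=F(x,m)-F(x,\nu_t)+\ell(x),\qquad g(x,m)=U(x),
\end{equation}
every equilibrium has flow $\nu$ and satisfies
\begin{equation}\label{forced}
b(X_t,\alpha_t)\in K(X_t,\nabla\varphi(X_t)),\qquad \bbE[b(X_t,\alpha_t)\mid X_t]=\theta(X_t),
\end{equation}
$dt\otimes\bbP$-almost everywhere on $\{X_t\in S\}$.
\end{proposition}

\begin{proof}
Take $U$ from Lemma \ref{generic}. Extend $\theta$ to $\bbR^d\setminus S$ by a Borel selection of $K(x,\nabla U(x))$. Then $\theta(x)\in\partial_zH(x,\nabla U(x))$ for all $x$. Let $X^*$ solve $dX^*_t=\theta(X^*_t)dt+dW_t$ from $x_0$, and let $\nu_t=\rho(t,x)dx$ be its law at time $t>0$. Put
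\[
\ell=-\half\Delta U-H(\cdot,\nabla U).
\]
With this choice, the value function for the flow $\nu$ is $U$.

Consider an equilibrium $(\alpha,X)$ with flow $\mu$ and value function $u$. We identify $\mu$ by the monotonicity argument of \citet{LL}. Let $D_t=F(\cdot,\mu_t)-F(\cdot,\nu_t)$. By Corollary \ref{optimal},
\begin{equation}\label{upper}
u(0,x_0)=J(\alpha,\nu)+\int_0^T\langle D_t,\mu_t\rangle dt\le U(x_0)+\int_0^T\langle D_t,\mu_t\rangle dt.
\end{equation}
Next apply \eqref{identity} to $X^*$, once with $u$ and once with $U$, and subtract. The subgradient inequality $\theta\cdot\nabla u-H(\cdot,\nabla u)\le\theta\cdot\nabla U-H(\cdot,\nabla U)$ gives
\begin{equation}\label{lower}
\int_0^T\langle D_t,\nu_t\rangle dt\le u(0,x_0)-U(x_0).
\end{equation}
Together, \eqref{upper} and \eqref{lower} give $\int_0^T\langle D_t,\mu_t-\nu_t\rangle dt\geq0$. By \eqref{monotone} and continuity in time, $\mu=\nu$. Hence $u=U$, and $b(X_t,\alpha_t)\in K(X_t,\nabla U(X_t))$ almost everywhere.

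Let $\beta(t,x)$ be a Borel version of $\bbE[b(X_t,\alpha_t)\mid X_t=x]$. By the choice of $U$, the field $j=\rho(\beta-\theta)$ vanishes for almost every $(t,x)$ with $x\notin S$. It\^o's formula for $X$ and for $X^*$ shows that, in the sense of distributions,
\[
\operatorname{div}(\rho\beta)=\half\Delta\rho-\partial_t\rho=\operatorname{div}(\rho\theta).
\]
Lemma \ref{rigid} gives $j=0$, which completes the proof of \eqref{forced}.
\end{proof}

\begin{theorem}\label{nonexistence}
Let $d\geq1$, $T>0$, $x_0$ and the strictly monotone interaction $F$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item If {\rm(C)} fails, there are rewards of the form \eqref{rewards} for which the game has no Markov equilibrium.
\item If {\rm(S)} fails, then for each maximizer $\hat\alpha$ there are rewards of the form \eqref{rewards} for which \eqref{fbsde} has no solution on any filtered probability space.
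\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\varphi$ and an irrational set $S$ of positive measure on which $K(x):=K(x,\nabla\varphi(x))$ is not convex. Let $\theta(x)$ be a point of $\conv K(x)$ at maximal distance from $K(x)$, so that $\theta(x)\notin K(x)$. Apply Proposition \ref{force}. For a Markov equilibrium, the conditional expectation in \eqref{forced} equals $b(X_t,\alpha_t)$. Then $\theta(X_t)\in K(X_t)$ almost everywhere on $\{X_t\in S\}$. This set has positive measure by \eqref{gauss}, a contradiction.

(ii) Choose $\varphi$ and $S$ as before, now so that $K(x)$ has at least two points on $S$. Let $\theta(x)$ be a point of $K(x)$ at maximal distance from $b(x,\hat\alpha(x,\nabla\varphi(x)))$. By Corollary \ref{optimal}, a solution of \eqref{fbsde} gives a Markov equilibrium. Its flow is $\nu$, so $Z_t=\nabla U(X_t)$. Its drift on $S$ is therefore $b(x,\hat\alpha(x,\nabla\varphi(x)))\neq\theta(x)$, which contradicts \eqref{forced}.
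\end{proof}

If one of $N$ populations violates (C) or (S), we may give it these rewards, which depend only on its own law. Both conditions of Theorem \ref{existence} are thus necessary for every $N$. Note also that $\ell$ is continuous whenever $b$ and $r$ are jointly continuous.

\begin{remark}\label{rotation}
A simpler construction would make the players indifferent everywhere. This can fail when $d\geq2$. Suppose that $d=2$, $x_0=0$ and $K(x,0)$ is the unit circle, and try $U=0$ and $\theta=0$. The target flow is then the heat flow, and $0\notin K(x,0)$. Nevertheless, the unit drift $(-x_2,x_1)/|x|$ generates the heat flow and gives a Markov equilibrium.
\end{remark}

A finer choice of $\theta$ excludes more than Markov feedbacks.

\begin{theorem}\label{memory}
Suppose that, for some $\varphi\in C^2$, the set $K(x,\nabla\varphi(x))$ is finite and has at least two points for all $x$ in a set of positive measure. This holds, in particular, if $A$ is finite and {\rm(C)} fails. Then there are rewards of the form \eqref{rewards} such that no equilibrium satisfies
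\[
\alpha_t=a(t,X_t,M)\qquad\text{for }t\in(s,s'),
\]
for any $0\le s<s'\le T$, any Borel function $a$ and any $\mathcal F_s$-measurable $M$ with finitely many values.
\end{theorem}

\begin{proof}
Take an irrational set $S$ of positive measure on which $K(x):=K(x,\nabla\varphi(x))$ has the stated property. Partition it into Borel sets $S^n$, $n\geq2$, of positive measure. Let $k_0(x)$ be a point of $K(x)$ of maximal norm. Then
\[
k_0\cdot(k_0-k)\geq\half|k_0-k|^2>0\qquad\text{for }k\in K(x)\setminus\{k_0\}.
\]
Let $\gamma(x)>0$ be the least value of the left-hand side, attained at $k_1(x)$. Apply Proposition \ref{force} with $\theta=k_0+(k_1-k_0)/n$ on $S^n$.

On $S^n$ we have $k_0\cdot(k_0-\theta)=\gamma/n$. Hence $\theta(x)$ is not a convex combination of points of $K(x)$ in which every weight exceeds $1/n$. Indeed, one of those points would differ from $k_0$, and it alone would contribute more than $\gamma/n$.

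Suppose that an equilibrium has the stated form, and discard the values of $M$ that have probability zero. Given $M=l$, the state solves on $(s,s')$ the equation with drift $\beta_l(t,x)=b(x,a(t,x,l))$. By \eqref{gauss}, its conditional density is bounded above and below by positive constants on $I\times S$, where $I=((s+s')/2,s')$. Therefore the weights $\pi_l(t,x)=\bbP(M=l\mid X_t=x)$ are at least some $c>0$ there. By \eqref{forced}, almost everywhere on $I\times S$,
\[
\theta(x)=\sum_l\pi_l(t,x)\beta_l(t,x),\qquad \beta_l(t,x)\in K(x).
\]
This is impossible on $I\times S^n$ once $1/n<c$.
\end{proof}

For $s=0$, the variable $M$ is a label drawn before play starts. Thus existence is not restored by dividing the population into finitely many groups that use different Markov feedbacks. We make no claim about memories with infinitely many values.

\subsection{Comparison with Pointwise Conditions}

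Filippov's condition at $x$ requires the convexity of
\[
\scG(x)=\{(b(x,a),y):a\in A,\ y\le r(x,a)\}.
\]
In our setting this is Assumption (Convex) of \citet{Lacker}.

\begin{lemma}\label{filippov}
Fix $x$ and a maximizer $\hat\alpha$. The set $K(x,z)$ is convex for every $z$ if and only if $\scG(x)$ is convex. It is a singleton for every $z$ if and only if $z\mapsto b(x,\hat\alpha(x,z))$ is continuous.
\end{lemma}

\begin{proof}
We omit $x$. If $\scG$ is convex, then so is $K(z)$, being the projection of the face of $\scG$ in the direction $(z,1)$.

Conversely, suppose that all $K(z)$ are convex. Let $\bar r(k)=\max\{y:(k,y)\in\conv\scG\}$, a concave function on $\conv b(A)$. At a relative interior point $k$ it has a supergradient $-z$. Then $k\cdot z+\bar r(k)=H(z)$, so $k\in\conv K(z)=K(z)$, and hence $(k,\bar r(k))\in\scG$. Thus $\scG$ contains a dense subset of $\conv\scG$. Since $\scG$ is closed, it is convex.

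If all $K(z)$ are singletons, the convex function $H$ is $C^1$, and $\beta(z):=b(\hat\alpha(z))$ is its gradient. Conversely, let $\beta$ be continuous and $k\in K(z)$. Monotonicity of $\partial H$ gives $(\beta(z+\veps e)-k)\cdot e\geq0$ for all $e\in\bbR^d$ and $\veps>0$. Letting $\veps\to0$ gives $k=\beta(z)$.
\end{proof}

Taking $\varphi$ linear in (C) and (S), we obtain the following.

\begin{corollary}\label{homogeneous}
Suppose that $b$ and $r$ do not depend on $x$. A Markov equilibrium exists for all rewards if and only if Filippov's condition holds. For a given maximizer, \eqref{fbsde} is solvable for all rewards if and only if $z\mapsto b(\hat\alpha(z))$ is continuous.
\end{corollary}

\begin{remark}\label{comparison}
By Lemma \ref{filippov}, the continuity assumption in \citet[Section 4.2]{NX} implies Filippov's condition at every $x$. So does the assumption of \citet{CL} that $A$ is a compact convex subset of a normed space and every $\hat A(x,z)$ is convex. To see this, omit $x$ and take $k\in\conv K(z)$. By the Kakutani--Fan--Glicksberg theorem, some $a$ belongs to $\hat A(z+k-b(a))$. Monotonicity of $\partial H$ gives $-|b(a)-k|^2\geq0$. Hence $b(a)=k$ and $a\in\hat A(z)$.
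\end{remark}

When the control system depends on the state, Theorem \ref{existence} goes beyond these conditions.

\begin{example}\label{sphere}
Let $A$ be the closed unit ball of $\bbR^d$. Let $b(x,a)=a$ and $r(x,a)=|a|^2-a\cdot\psi(x)$, with $\psi$ bounded and Borel. Then $H(x,z)=1+|z-\psi(x)|$. The set $K(x,z)$ is the unit sphere if $z=\psi(x)$, and a singleton otherwise. Filippov's condition fails at every $x$. Both (C) and (S) say that $\{\nabla\varphi=\psi\}$ is a null set for every $\varphi\in C^2$.
\begin{itemize}
\item If $\psi$ is the gradient of a $C^2$ function, for instance $\psi=0$, both conditions fail.
\item If $d\geq2$, $\psi\in C^1$ and $D\psi$ is almost everywhere non-symmetric, both hold. Indeed, $D^2\varphi=D\psi$ almost everywhere on $\{\nabla\varphi=\psi\}$. One may take $\psi(x)=\veps(\sin x_2,0,\dots,0)$ with any $\veps\ne0$.
\item If $\psi$ is approximately differentiable only on a null set, both hold, because $\psi$ is approximately differentiable at almost every point of $\{\nabla\varphi=\psi\}$. For $d=1$, one may take $\psi=\veps\arctan\omega$, where $\omega$ is a typical two-sided Brownian path \citep{GH}.
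\end{itemize}
Thus an arbitrarily small rotational or rough term in $r$ restores Markov equilibria for all rewards at once. The class $C^2$ matters here: by \citet{Alberti}, every Borel field agrees with the gradient of a $C^1$ function on a set of positive measure.
\end{example}

\section{Stable non-existence in one-dimensional mean-field games}

\subsection{Model setup}

The rewards \eqref{rewards} are tuned to produce exact indifference, so one might expect any perturbation to restore a Markov equilibrium. We now give counterexamples for which this does not happen. Let $d=N=1$, let the control system be independent of $x$, and take
\[
F(x,m)=\int\big(|x-y|-|y|\big)\,m(dy).
\]
A player is thus rewarded for keeping away from the others. If $m$ and $m'$ have distribution functions $G$ and $G'$, then $\partial_xF(\cdot,m)=2G-1$ almost everywhere, and
\begin{equation}\label{parts}
\langle\psi,m-m'\rangle=-\int\psi_x\,(G-G')\,dx\qquad\text{for Lipschitz }\psi.
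\end{equation}
In particular, $F$ is a strictly monotone interaction. Recall also that $W_1(m,m')=\int|G-G'|\,dx$.

Consider a Markov equilibrium with drift $\beta(t,x)$, flow $\mu$, distribution function $G(t,x)$ and value function $u$. Assume that $f$ is Lipschitz in $x$. For a constant $z_*$, put
\[
v=u_x-z_*,\qquad h=H(u_x)-H(z_*),\qquad w(t,x)=\partial_xf(t,x,\mu_t).
\]
Lemma \ref{value}(i) and It\^o's formula give, in the sense of distributions,
\begin{equation}\label{system}
v_t+\half v_{xx}+h_x+w=0,\qquad G_t-\half G_{xx}+\beta G_x=0.
\end{equation}
Here $v$ is locally bounded and $|h|\le B|v|$. By \eqref{gauss}, $G_x$ is positive and locally bounded, so $G\in W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$. Finally, $\beta\in K(u_x)$ almost everywhere, by Corollary \ref{optimal}.

\subsection{Persistence of indifference}

The next lemma says that approximate indifference on a rectangle forces exact indifference on a smaller one. The proof follows the local energy method for dead cores \citep{ADS}, in the form of a De Giorgi iteration. For $\tau>0$, let $Q_R=(t_0-R\tau,t_0+R\tau)\times(-R,R)$.

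\begin{lemma}\label{core}
For all $L,c,\tau>0$ there is $\eta>0$ with the following property. Let $v\in L^\infty(Q_2)$ and $w\in W^{1,2}_6(Q_2)$ solve
\[
v_t+\half v_{xx}+h_x+w=0,\qquad w_t-\half w_{xx}+\beta w_x=-\lambda
\]
in the sense of distributions, where
\[
|w|,|\beta|,|\lambda|\le L,\qquad |h|\le L|v|,\qquad \lambda v\geq c|v|.
\]
If $\iint_{Q_1}(|v|+w^2)\le\eta$, then $v=w=\lambda=0$ almost everywhere on $Q_{1/2}$.
\end{lemma}

\begin{proof}
All constants depend only on $(L,c,\tau)$. For $R\in[\half,1]$, put
\[
E(R)=\iint_{Q_R}(|v|+w^2),\qquad \Lambda(R)=\sup_{Q_R}(|w|+|w_x|).
\]
The interior $W^{1,2}_6$ estimate and the parabolic Sobolev embedding \citep[Chapters II and IV]{LSU} bound the $C^{1/4}(Q_1)$ norms of $w$ and $w_x$ by a constant. Hence $Q_R$ contains a square of side $l=C^{-1}\Lambda(R)^4\le1$ on which either $|w|\geq\Lambda(R)/8$ throughout or $|w_x|\geq\Lambda(R)/8$ throughout. In both cases, the integral of $w^2$ over this square is at least $C^{-1}\Lambda(R)^2l^4$. Therefore
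\begin{equation}\label{interpolation}
\Lambda(R)\le CE(R)^{1/18}.
\end{equation}

Let $\half\le R'<R\le1$. Take $\zeta\in C_c^\infty(Q_R;[0,1])$ equal to one on $Q_{R'}$, with $|\zeta_t|+|\zeta_x|+|\zeta_{xx}|\le C(R-R')^{-2}$. Since $v$ and $h$ are bounded, $w\zeta$ is an admissible test function in the first equation. Using the second equation, we obtain
\[
\iint\zeta(\lambda v+w^2)=\iint h(w_x\zeta+w\zeta_x)-\iint v\Big(\beta w_x\zeta+w_x\zeta_x+w\big(\half\zeta_{xx}-\zeta_t\big)\Big).
\]
The left-hand side is at least $\min(c,1)E(R')$. The right-hand side is at most $C(R-R')^{-2}\Lambda(R)E(R)$. By \eqref{interpolation}, the numbers $E_n=E(\half+2^{-n-1})$ satisfy
\[
E_{n+1}\le C_14^nE_n^{1+1/18}.
\]
Choose $\eta$ with $C_1\eta^{1/18}\le4^{-18}$. By induction, $E_n\le4^{-18n}\eta$, and so $E(\half)=0$. The second equation then gives $\lambda=0$ on $Q_{1/2}$.
\end{proof}

\subsection{Games without Markov equilibria}

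Below, $\|\kappa\|_{C^3}$ is the sum of the supremum norms of the partial derivatives of $\kappa$ of order at most three.

\begin{theorem}\label{robust}
Let $(A,b^\circ,r^\circ)$ be a one-dimensional control system that is independent of $x$ and violates Filippov's condition. Choose $z^\circ$ and $\theta\in\conv K^\circ(z^\circ)\setminus K^\circ(z^\circ)$. Let $T>0$, and let $\nu_t$ be the law of $x_0+\theta t+W_t$.

There is $\veps>0$ with the following property. Let $(A,b,r)$ be a control system independent of $x$, let $\kappa\in C^3([0,T]\times\bbR^2)$ and let $g:\bbR\to\bbR$, with
\[
\|b-b^\circ\|_\infty+\|r-r^\circ\|_\infty+\|\kappa\|_{C^3}+\Lip\big(x\mapsto g(x)-z^\circ x\big)\le\veps.
\]
Then the game with control system $(A,b,r)$, terminal reward $g$ and running reward
\[
f(t,x,m)=F(x,m)-F(x,\nu_t)+\int\kappa(t,x,y)\,m(dy)
\]
has no Markov equilibrium.
\end{theorem}

\begin{proof}
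Put $B=\|b^\circ\|_\infty+1$ and $2c=\operatorname{dist}(\theta,K^\circ(z^\circ))$. We will choose first $\delta\in(0,1)$ and then $\veps\in(0,\delta)$. The constants $C$ depend on neither.

\emph{Step 1: the gap in the optimal drifts persists.} We claim that, for small $\veps$, there is $z_*$ with $|z_*-z^\circ|\le\delta$ such that
\begin{equation}\label{gap}
|k-\theta|\geq c\quad\text{and}\quad(k-\theta)(z-z_*)\geq0\qquad\text{for all $z\in\bbR$, $k\in K(z)$}.
\end{equation}
By \eqref{subdiff}, $z<z'$ implies $\max K(z)\le\min K(z')$, and likewise for $K^\circ$. Hence every $K^\circ(z)$ is at distance at least $2c$ from $\theta$. It lies to the left of $\theta$ for $z<z^\circ$ and to the right for $z>z^\circ$.

Since $A$ is compact, limits of maximizing actions are maximizing. So, for small $\veps$, the graph of $K$ over $[z^\circ-\delta,z^\circ+\delta]$ lies within distance $\min(c,\delta/2)$ of the graph of $K^\circ$. On this interval $K(z)$ avoids $(\theta-c,\theta+c)$. It lies to the left of $\theta$ at the left endpoint and to the right of $\theta$ at the right endpoint. Monotonicity now gives \eqref{gap} with $z_*=\sup\{z:\min K(z)<\theta\}$.

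Since $H'(z)\in K(z)$ almost everywhere, integration of \eqref{gap} yields
\begin{equation}\label{corner}
H(z)-H(z_*)-\theta(z-z_*)\geq c|z-z_*|.
\end{equation}

\emph{Step 2: the energy is small.} Suppose that a Markov equilibrium exists, with state $X$, and use the notation of \eqref{system}. Let $X^\circ_t=x_0+\theta t+W_t$, with distribution function $G^\circ$ and density $\rho^\circ$. Then $|X_t-X^\circ_t|\le2BT$ and
\[
w=2(G-G^\circ)+e,\qquad e(t,x)=\int\kappa_x(t,x,y)\,\mu_t(dy).
\]
By \eqref{subdiff} and \eqref{corner},
\[
\beta u_x-H(u_x)\geq\beta z_*-H(z_*),\qquad \theta u_x-H(u_x)\le\theta z_*-H(z_*)-c|v|.
\]
Apply \eqref{identity} to $X$ and to $X^\circ$, and subtract. With $\tilde g(x)=g(x)-z_*x$, and using \eqref{parts}, we get
\begin{align*}
c\,\bbE\int_0^T|v(t,X^\circ_t)|\,dt
&\le\bbE\big[\tilde g(X_T)-\tilde g(X^\circ_T)\big]-\int_0^T\!\!\int w\,(G-G^\circ)\,dx\,dt\\
&\le C\delta-2\int_0^T\!\!\int(G-G^\circ)^2\,dx\,dt.
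\end{align*}
Take $t_0=T/2$ and $\tau=T/8$, and let $c_0=\inf_{Q_2}\rho^\circ>0$. Since $|e|\le\veps$, it follows that $\iint_{Q_1}(|v|+w^2)\le C\delta$.

\emph{Step 3: contradiction.} We have $G^\circ_t-\half G^\circ_{xx}+\theta G^\circ_x=0$. Together with \eqref{system}, this gives $w_t-\half w_{xx}+\beta w_x=-\lambda$, where
\[
\lambda=2(\beta-\theta)\rho^\circ-\big(e_t-\half e_{xx}+\beta e_x\big).
\]
By It\^o's formula, $e_t=\int(\kappa_{tx}+\beta(t,y)\kappa_{xy}+\half\kappa_{xyy})\,\mu_t(dy)$. The last bracket in $\lambda$ is therefore bounded by $C\veps$, which we may take to be at most $cc_0$. By \eqref{gap}, almost everywhere on $Q_2$,
\[
cc_0\le|\lambda|\le C,\qquad \lambda v\geq cc_0|v|.
\]
For small $\delta$, Lemma \ref{core} gives $\lambda=0$ on $Q_{1/2}$. This contradicts the lower bound on $|\lambda|$.
\end{proof}

The perturbed interaction need not be monotone. On the other hand, the last case of Example \ref{sphere} shows that arbitrary continuous, state-dependent perturbations of $r$ cannot be allowed.

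We close with a game in which no target flow appears in the data.

\begin{example}\label{logistic}
Let $A=[-1,1]$, $dX_t=\alpha_tdt+dW_t$ and $X_0=0$. The representative maximizes
\[
\bbE\int_0^T\Big(\alpha_t^2+F(X_t,\mu_t)-2\log\cosh(X_t/2)\Big)dt.
\]
For all sufficiently large $T$, this game has no Markov equilibrium. Consequently \eqref{fbsde} has no solution, whichever maximizer is chosen.
\end{example}

\begin{proof}
Here $H(z)=1+|z|$. Let $\Pi(x)=\half(1+\tanh(x/2))$ and $\pi=\Pi'$. The logistic density $\pi$ is invariant for the drift $\theta(x)=-\half\tanh(x/2)$, because $\half\pi'=\theta\pi$.

Let $X^\circ$ be the diffusion with drift $\theta$ started from $0$, with law $\nu_t$ and distribution function $G^\circ$. Let $X'$ be the stationary solution driven by the same noise. The distance $|X^\circ_t-X'_t|$ has derivative $-|\theta(X^\circ_t)-\theta(X'_t)|$, so
\[
\int_0^\infty\bbE|\theta(X^\circ_t)-\theta(X'_t)|\,dt\le\bbE|X'_0|.
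\]
Since $\theta$ is strictly decreasing and the law of $X'_t$ is fixed, the distance tends to zero in probability along a sequence of times. It is non-increasing and bounded by $|X_0'|$, so $W_1(\nu_t,\pi)\to0$. In particular, $(\nu_t)$ is tight. Applying \eqref{gauss} over one unit of time shows that the density of $\nu_t$ has a positive lower bound on $[-1,1]$, uniformly in $t\geq1$.

Suppose that a Markov equilibrium exists, and take $z_*=0$ in \eqref{system}. Then $|\beta|=1$, $\beta v=|v|$ and $w=2(G-\Pi)$. Hence $w_t-\half w_{xx}+\beta w_x=-\lambda$ with $\lambda=2(\beta-\theta)\pi$. Since $|\theta|\le\half$,
\[
\pi\le|\lambda|\le1,\qquad \lambda v\geq\pi|v|,\qquad |w|\le2.
\]
Apply \eqref{identity} to $X$ and $X^\circ$, subtract, and use \eqref{parts}. This gives
\begin{align*}
\half\,\bbE\int_0^T|v(t,X^\circ_t)|\,dt&\le-\int_0^T\!\!\int w\,(G-G^\circ)\,dx\,dt\\
&\le-\half\int_0^T\!\!\int w^2\,dx\,dt+2\int_0^TW_1(\nu_t,\pi)\,dt.
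\end{align*}
Thus $\int_1^T\!\int_{-1}^1(|v|+w^2)\,dx\,dt=o(T)$, uniformly over Markov equilibria. Take $\tau=1$. The threshold $\eta$ of Lemma \ref{core} does not depend on $T$. For large $T$, some $t_0\in[3,T-3]$ satisfies $\iint_{Q_1}(|v|+w^2)\le\eta$. Then $\lambda=0$ on $Q_{1/2}$, contrary to $|\lambda|\geq\pi>0$. The last assertion follows from Corollary \ref{optimal}.
\end{proof}

\appendix
\section{The Forward and Backward Equations}\label{app}

\begin{proof}[Proof of Lemma \ref{weakstar}]
Apply It\^o's formula to $P_{t-s}\chi(X_s)$ for a test function $\chi$. It shows that the density $\rho_n(t,\cdot)$ of $\mu^{\beta_n}_t$ has a version satisfying
\begin{equation}\label{duhamel}
\rho_n(t,x)=\Gamma_t(x-x_0)+\int_0^t\!\!\int\nabla\Gamma_{t-s}(y-x)\cdot\beta_n(s,y)\rho_n(s,y)\,dy\,ds.
\end{equation}
Let $\bar\rho(s,y)$ be the upper bound in \eqref{gauss} for the starting point $(0,x_0)$. Any subsequence has a further subsequence along which the bounded functions $\beta_n\rho_n/\bar\rho$ converge weakly$^*$. The function $|\nabla\Gamma_{t-s}(y-x)|\bar\rho(s,y)$ is integrable in $(s,y)$, so along this subsequence $\rho_n$ converges pointwise to some $\rho$.

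By dominated convergence, $\rho_n\to\rho$ in $L^1$. Hence $\beta_n\rho_n\to\beta\rho$ weakly, and $\rho$ solves \eqref{duhamel} with drift $\beta$. Since $\|\nabla\Gamma_t\|_{L^1}\le Ct^{-1/2}$, the singular Gr\"onwall inequality gives uniqueness for this equation in $L^\infty(0,T;L^1)$. Thus $\rho(t,\cdot)$ is the density of $\mu^\beta_t$. Pointwise convergence under a Gaussian bound implies convergence in $W_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{value}]
Let $\omega(x)=(1+|x|)^q$. If $|\psi|\le\omega$, then $|P_t\psi|+\sqrt t\,|\nabla P_t\psi|\le C\omega$ for $0<t\le T$. On Borel vector fields, consider the map
\[
\Psi v(t,\cdot)=\nabla P_{T-t}g+\int_t^T\nabla P_{s-t}\big[H(\cdot,v(s,\cdot))+f(s,\cdot)\big]ds
\]
and the norm $\sup_{t,x}e^{-L(T-t)}\sqrt{T-t}\,|v(t,x)|/\omega(x)$. The Lipschitz constant of $\Psi$ is at most
\[
CB\sup_{0<\tau\le T}\sqrt\tau\int_0^1\frac{e^{-L\tau y}}{\sqrt{y(1-y)}}\,dy,
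\]
which tends to zero as $L\to\infty$. For large $L$, the map therefore has a unique fixed point $v$. Inserting $v$ in place of $\nabla u$ on the right of \eqref{mild} defines $u$, and $\nabla u=v$. The stated bounds follow.

Assertion (i) is interior $L^p$ regularity for the heat equation with a locally bounded source. For (ii), the Picard iterates started from zero converge at a rate independent of $n$. Each iterate converges pointwise as $n\to\infty$, by dominated convergence.

For (iii), suppose first that $X$ is a Brownian motion, and put $\psi=H(\cdot,\nabla u)+f$. By \eqref{mild} and the Markov property, $u(t,X_t)+\int_0^t\psi(s,X_s)ds$ is the martingale, in the filtration of $X$, with terminal value $g(X_T)+\int_0^T\psi(s,X_s)ds$. This value has moments of all orders. By (i) and the It\^o--Krylov formula \citep[Section 2.10]{Krylov}, the integrand in its martingale representation is $V$. This proves \eqref{pathwise}. By the Burkholder--Davis--Gundy inequality, $\int_0^T|V_t|^2dt$ has moments of all orders.

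For a general bounded $\beta$, the process $X$ is a Brownian motion under an equivalent measure $\mathbb Q$, and $d\bbP/d\mathbb Q\in L^2(\mathbb Q)$. Hence \eqref{pathwise} and the integrability of $V$ carry over to $\bbP$. Taking expectations at $t=0$ gives \eqref{identity}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alberti(1991)]{Alberti}
Alberti, G. (1991). A Lusin type theorem for gradients. \emph{J. Funct. Anal.}, 100:110--118.

\bibitem[Aliprantis and Border(2006)]{AB}
Aliprantis, C.~D. and Border, K.~C. (2006). \emph{Infinite Dimensional Analysis}. Springer, third edition.

\bibitem[Antontsev et~al.(2002)]{ADS}
Antontsev, S.~N., D\'iaz, J.~I., and Shmarev, S. (2002). \emph{Energy Methods for Free Boundary Problems}. Birkh\"auser.

\bibitem[Aronson(1968)]{Aronson}
Aronson, D.~G. (1968). Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694.

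\bibitem[Bertucci(2018)]{Bertucci}
Bertucci, C. (2018). Optimal stopping in mean field games, an obstacle problem approach. \emph{J. Math. Pures Appl.}, 120:165--194.

\bibitem[Calder\'on and Zygmund(1961)]{CZ}
Calder\'on, A.~P. and Zygmund, A. (1961). Local properties of solutions of elliptic partial differential equations. \emph{Studia Math.}, 20:171--225.

\bibitem[Carmona and Lacker(2015)]{CL}
Carmona, R. and Lacker, D. (2015). A probabilistic weak formulation of mean field games and applications. \emph{Ann. Appl. Probab.}, 25:1189--1231.

\bibitem[Djete(2026)]{Djete}
Djete, M.~F. (2026). Non-exchangeable mean field games with moderate interactions and common noise. arXiv:2605.14901.

\bibitem[Ducasse et~al.(2022)]{DMS}
Ducasse, R., Mazanti, G., and Santambrogio, F. (2022). Second order local minimal-time mean field games. \emph{NoDEA Nonlinear Differential Equations Appl.}, 29.

\bibitem[Geman and Horowitz(1980)]{GH}
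Geman, D. and Horowitz, J. (1980). Occupation densities. \emph{Ann. Probab.}, 8:1--67.

\bibitem[Krylov(1980)]{Krylov}
Krylov, N.~V. (1980). \emph{Controlled Diffusion Processes}. Springer.

\bibitem[Lacker(2015)]{Lacker}
Lacker, D. (2015). Mean field games via controlled martingale problems: existence of Markovian equilibria. \emph{Stochastic Process. Appl.}, 125:2856--2894.

\bibitem[Ladyzhenskaya et~al.(1968)]{LSU}
Ladyzhenskaya, O.~A., Solonnikov, V.~A., and Ural'tseva, N.~N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

\bibitem[Lasry and Lions(2007)]{LL}
Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. \emph{Jpn. J. Math.}, 2:229--260.

\bibitem[Liu(1977)]{Liu}
Liu, F.-C. (1977). A Luzin type property of Sobolev functions. \emph{Indiana Univ. Math. J.}, 26:645--651.

\bibitem[Nam and Xu(2024)]{NX}
Nam, K. and Xu, Y. (2024). Strong solutions of mean-field FBSDEs and their applications to multi-population mean-field games. arXiv:2402.01229.

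\bibitem[Osborne and Smears(2024)]{OS24}
Osborne, Y.~A.~P. and Smears, I. (2024). Analysis and numerical approximation of stationary second-order mean field game partial differential inclusions. \emph{SIAM J. Numer. Anal.}, 62:138--166.

\bibitem[Osborne and Smears(2025)]{OS25}
Osborne, Y.~A.~P. and Smears, I. (2025). Finite element approximation of time-dependent mean field games with nondifferentiable Hamiltonians. \emph{Numer. Math.}, 157.

\bibitem[Veretennikov(1981)]{Ver}
Veretennikov, A.~Yu. (1981). On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.}, 39:387--403.

\end{thebibliography}
\end{document}
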